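# Maximally Sparse Arrays on Arbitrary Apertures: $l_p$ Design Is Exact at Almost Every Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**—Leahy and Jeffs proved that minimizing the $l_p$ quasi-norm, for small $p$, gives an array with the fewest possible elements. Their theorem assumes real weights, finitely many candidate sites and finitely many linear constraints. We allow complex weights, any compact set of sites and any Lipschitz error criterion. Among the tolerances that a finite array can meet, those at which the conclusion fails are shown to form a set of Hausdorff dimension zero. Conversely, on any subset of $[0,1]$ of dimension zero, the conclusion fails for some design problem. The result is quantitative. Suppose that $r$ elements with normalized weights at most $\Gamma$ meet a given tolerance, and that $p_1\le 1/(r+1)$. Then the looser tolerances at which some global $l_p$ optimum with $p\le p_1$ has more than $r$ elements have measure at most $6(r+1)\log(r+1)\,\Gamma\,[r/(r+1)]^{1/p_1}$. For fixed $r$ and $p_1\to0$, the factor preceding $\Gamma$ can be replaced by $1+o(1)$, which is optimal. No bound depends on the number or spacing of the sites or of the constraints.

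## I. INTRODUCTION

The number of elements in an array is a difficult quantity to minimize directly, and it is often replaced by the $l_p$ quasi-norm of the weights, with $0<p<1$. In this paper we ask when that replacement is exact if the elements may be placed anywhere on an aperture and driven with arbitrary complex weights.

Elements at positions $\mathbf z_i$, with weights $a_i$ and wavenumber $k$, produce in the direction $\mathbf v$ the response

$$F(\mathbf v)=\sum_i a_i\exp\{jk\,\mathbf z_i\cdot\mathbf v\}.\tag{1}$$

Leahy and Jeffs [1] took a symmetric array with real weights on a finite grid and constrained its response in finitely many directions. The feasible set is then a polyhedron. Their main result [1, Theorem 4] is that every global $l_p$ optimum is maximally sparse when

$$p<\frac{\log[(r+1)/r]}{\log[\Gamma_0/\Psi_0]}.\tag{2}$$

Here $r$ is the least possible number of nonzero weights, and $\Gamma_0$ and $\Psi_0$ are the largest and smallest nonzero weights over all basic feasible solutions. They identify the finite grid and the symmetry as limitations, and point out that their theorems do not cover complex variables. Bound (2) does not survive a passage to the continuum, since $\Psi_0$ can tend to zero as candidate sites approach one another.

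The closest later results also rest on a finite set of vertices. Fung and Mangasarian [2] treat bounded systems of linear equalities and inequalities. Peng *et al.* [3] obtain a threshold of the form (2) for linear equations, and Yang *et al.* [4] obtain one for polyhedral bounds on the residual. Nakhleh and Nowak [5] handle a continuum of ReLU neurons by reducing their problem to concave minimization over a polytope. A second group of results replaces vertices by restricted isometry or uniqueness hypotheses [6]–[8]. Such hypotheses are poorly suited to array design, where neighboring sites have nearly equal responses and sparsest designs need not be unique.

For penalized least squares, Chen *et al.* [9], [10] bound the nonzero entries of an $l_p$ optimum from below and their number from above, in terms of the penalty parameter. We use a related observation, that deleting a small weight saves a disproportionate amount of cost. Under a hard constraint the deletion may destroy feasibility, so we follow the optimal cost as the tolerance varies. This cost is monotone and can fall steeply only on a small set. The use of monotonicity to obtain conclusions for almost every parameter is familiar from Struwe's work [11]. Random constraints play a comparable role in the analysis of discrete optimization by Beier and Vöcking [12].

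To our knowledge, no earlier equivalence theorem applies to an arbitrary compact family of element responses. We prove one that holds outside a set of tolerances of Hausdorff dimension zero. We also show that, outside a set of tolerances of measure $\eta$, the quantity $\Psi_0$ in (2) can be replaced by $\eta/[6(r+1)\log(r+1)]$, and $\Gamma_0$ by the largest weight of a single sparsest design. Section II formulates the problem and Section III states the theorems. Section IV shows that the dimension statement is best possible and that the measure bound is asymptotically attained. Proofs are in the Appendix.

## II. PROBLEM FORMULATION

The weights are either all real or allowed to be complex. We make three assumptions throughout.

1) The admissible sites form a compact metric space $Z$, finite or infinite.

2) An element of unit weight at $z$ has response $\varphi(z)$ in a Banach space $X$. The map $\varphi$ is continuous and is normalized so that $\|\varphi(z)\|\le1$.

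3) The error of a response $u$ is a real number $E(u)$, normalized so that $|E(u)-E(u')|\le\|u-u'\|$. Convexity is not required.

For (1), let $X$ be the space of continuous functions on a compact set $D$ of directions, with the maximum norm. A bounded desired response $F_D$ and a bounded allowance $\epsilon$ give

$$E(u)=\sup_{\mathbf v\in D}\big(|u(\mathbf v)-F_D(\mathbf v)|-\epsilon(\mathbf v)\big).\tag{3}$$

Upper and lower masks on $|u|$ and root mean square errors also satisfy 3). The problem of [1] is the case of (3) with $Z$ and $D$ finite, real weights and real $\varphi$. A symmetric pair then counts as one element.

An *array* $\mathbf a$ is a finite or countable list of pairs $(a_i,z_i)$ with $\sum|a_i|<\infty$. We order it so that $|a_1|\ge|a_2|\ge\cdots$, padding with zero weights when necessary. Its *elements* are the pairs with $a_i\neq0$. Sites may repeat, but they do not in an optimum, because merging two co-located elements lowers the cost. The arrays that meet the *tolerance* $t$ form the set

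$$\Omega_t=\Big\{\mathbf a:\ E\Big(\sum_i a_i\varphi(z_i)\Big)\le t\Big\}.$$

In (3), the value $t=0$ is the nominal specification, and other values add $t$ to every allowance.

Let $r(t)$ be the least number of elements of an array in $\Omega_t$, with $r(t)=\infty$ if $\Omega_t$ contains no finite array. When $r(t)$ is finite, an array attaining it is *maximally sparse*. An *$l_p$ optimum at $t$* is a global solution of

$$\min_{\mathbf a\in\Omega_t}\ \|\mathbf a\|_p,\qquad \|\mathbf a\|_p=\Big(\sum_i|a_i|^p\Big)^{1/p},\quad 0<p<1.\tag{4}$$

Such an optimum exists whenever $r(t)<\infty$ (Lemma 1). It is not assumed to have finitely many elements.

## III. EXACTNESS OF $l_p$ OPTIMIZATION

### A. Theorems

The quantitative results start from one feasible design. Fix an integer $r\ge1$, a number $\Gamma>0$ and a tolerance $t_0$.

*Condition (A):* The set $\Omega_{t_0}$ contains an array with at most $r$ elements, all of whose weights have modulus at most $\Gamma$.

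*Definition:* $B(p)$ is the set of $t\ge t_0$ at which some $l_p$ optimum has more than $r$ elements, and

$$B^*(p_1)=\bigcup_{0<p\le p_1}B(p).$$

Thus, if $t\ge t_0$, $r(t)=r$ and $t\notin B^*(p_1)$, then every $l_p$ optimum at $t$ is maximally sparse for every $p\le p_1$. We write $|B|$ for Lebesgue outer measure, use natural logarithms, and put

$$q(p)=\Big(\frac r{r+1}\Big)^{1/p},\qquad C_r=6(r+1)\log(r+1).$$

*Theorem 1:* Assume (A), and let $0<p<1$.

(a) At every $t\ge t_0$, every $l_p$ optimum satisfies $|a_{r+1}|\le\Gamma q(p)$.

(b) $|B(p)|\le\Gamma q(p)/(1-q(p))$.

Part (a) is the comparison used in [1], and it contains (2). Indeed, in the polyhedral case the $l_p$ optima and at least one sparsest array are basic. We may therefore take $\Gamma=\Gamma_0$, and the inequality $\Gamma_0q(p)<\Psi_0$ forces $a_{r+1}=0$. Part (b) dispenses with the lower bound $\Psi_0$.

The conclusion of [1] holds for all sufficiently small $p$ at once. This does not follow from (b), since there are uncountably many exponents and the sparsity of an optimum need not be monotone in $p$ [3]. The next theorem supplies the simultaneous statement.

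*Theorem 2:* Assume (A), and let $0<p_1\le1/(r+1)$. Then

$$|B^*(p_1)|\le C_r\,\Gamma q(p_1).\tag{5}$$

Moreover, $|B^*(p_1)|\le(1+\rho)\,\Gamma q(p_1)$, where, with $s_1=1/p_1$,

$$\rho=C_r\Big[\Big(\frac r{r+1}\Big)^{\sqrt{s_1}}+2^{2-s_1}+r^{\sqrt{s_1}}e^{-s_1/(2r+2)}\Big].\tag{6}$$

For fixed $r$, we have $\rho\to0$ as $p_1\to0$.

*Definition:* A tolerance $t$ with $r(t)<\infty$ is *regular* if there is a $p_1>0$ such that, for every $0<p\le p_1$, every $l_p$ optimum at $t$ is maximally sparse. Otherwise it is *exceptional*.

*Theorem 3:* Under assumptions 1)–3), the exceptional tolerances form a set of Hausdorff dimension zero, and hence of measure zero. This set is finite for the response (1) and the criterion (3) when $D$ is finite and $Z$ is a compact semialgebraic subset of $\mathbf R^3$.

The last statement covers freely placed elements with complex weights on a segment, a disk, a sphere or a bounded cylinder.

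### B. Choice of the Exponent

Assume (A), choose $0<\eta\le\Gamma$, and set

$$p_1=\frac{\log[(r+1)/r]}{\log[C_r\Gamma/\eta]}.\tag{7}$$

Since $C_r>e^2$, we have $p_1\le1/(2r)\le1/(r+1)$, and (5) gives $|B^*(p_1)|\le\eta$. Formula (7) has the shape of (2), but it requires no knowledge of the basic solutions. It is unchanged when candidate sites are added.

In particular, take $r=r(t_0)$ and relax the tolerance $t_0$ by an amount drawn uniformly from $[0,\Delta]$. Outside an event of probability at most $\eta/\Delta$, every $l_p$ optimum with $p\le p_1$ has no more elements than a maximally sparse array for the original specification. For a fixed failure probability, $1/p_1$ grows only logarithmically as $\Delta\to0$.

## IV. EXAMPLES

### A. Closely Spaced Sites

Formula (7) can be arbitrarily larger than (2) even for finite real systems. For $0<\kappa<1$ and $0\le t\le1$, consider

$$|a_1+a_2-2|\le t,\qquad |a_1+(1-\kappa)a_2+a_3-2|\le t,$$

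where the subscripts label three fixed sites. For small $\kappa$, the first two sites have nearly equal responses. Here $r(t)=1$, and the basic solution $(0,\,2-t,\,\kappa(2-t))$ shows that $\Gamma_0/\Psi_0\ge1/\kappa$. Bound (2) therefore tends to zero with $\kappa$, uniformly in $t$. Condition (A) holds with $t_0=0$, $r=1$ and $\Gamma=2$, so (7) is independent of $\kappa$.

### B. Worst-Case Designs

*Theorem 4:*

(a) Let $r\ge1$, $\Gamma>0$, $0<p<1$ and $0<w<\Gamma q(p)$. There is a finite real linear system of the form (3) that satisfies (A) with $t_0=0$ and has the following property. At every $t\in[0,w)$, we have $r(t)=r$ and no $l_p$ optimum is maximally sparse.

(b) Let $K\subset[0,1]$ have Hausdorff dimension zero. There is a problem with real weights, a compact set of sites and two point constraints that has the following property. At every $t\in K$, we have $r(t)=1$ and no $l_p$ optimum is maximally sparse for any $p\in(0,1)$. The problem can be realized by a symmetric planar array.

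By part (a) and Theorem 2, the supremum of $|B^*(p_1)|$ over all problems satisfying (A) is

$$(1+o(1))\,\Gamma\Big(\frac r{r+1}\Big)^{1/p_1}\qquad(r\text{ fixed},\ p_1\to0).$$

By part (b) and Theorem 3, a subset of $[0,1]$ is contained in the exceptional set of some problem if and only if it has Hausdorff dimension zero. In particular, the theorem of [1] cannot be extended to every tolerance on a general compact aperture.

## V. CONCLUSION

The exactness of $l_p$ design for small $p$ requires neither symmetry, a grid of sites, sampled constraints nor convexity, provided that a set of tolerances of dimension zero is excluded. Formula (7) gives an exponent that is valid outside a set of prescribed measure. The worst-case size of that set has been determined asymptotically, including its leading constant.

The results concern global optima and do not show that a local search will find one. They do not certify a tolerance fixed in advance, so (2) remains of use for an individual polyhedral problem. Finally, $\Gamma$ is large if all sparsest designs are superdirective. Theorem 4(a) shows that the dependence on $\Gamma$ cannot be removed under our assumptions.

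## APPENDIX

Write $s=1/p$, and let $\Phi(t,s)$ be the infimum in (4). It is nonincreasing in $t$. It is nondecreasing in $s$, because $\|\mathbf a\|_{1/s}$ is. If $\mathbf b$ has at most $r$ elements, Hölder's inequality gives

$$\|\mathbf b\|_{1/(s+y)}\le r^y\|\mathbf b\|_{1/s},\qquad y\ge0.\tag{8}$$

Assumptions 2) and 3) give the following *deletion rule*: if weights of total modulus $\delta$ are removed from an array in $\Omega_t$, the remaining array lies in $\Omega_{t+\delta}$.

*Lemma 1:* If $r(t)<\infty$, the infimum in (4) is attained.

*Proof:* We use a standard diagonal argument; compare [13]. Along a minimizing sequence the quasi-norms are bounded by some $C$, so the ordered weights satisfy $|a_i|\le Ci^{-1/p}$. Pass to a subsequence along which each $a_i$ and each $z_i$ converges. Since $\sum i^{-1/p}<\infty$, the responses converge in $X$ to the response of the limiting array. That array is feasible by continuity of $E$, and optimal by Fatou's lemma. $\square$

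The next lemma is a form of the classical covering estimate for monotone functions.

*Lemma 2:* Let $\Theta:[t_0,\infty)\to[0,\infty)$ be nonincreasing, let $0<\alpha\le1$, and let $B\subset[t_0,\infty)$. Suppose that each $t\in B$ has a $\delta(t)>0$ with

$$\delta(t)^\alpha\le\Theta(t)-\Theta(t+\delta(t)).$$

Then $B$ has a countable cover by intervals $I$ with $\sum|I|^\alpha\le5\Theta(t_0)$. If $\alpha=1$, then $|B|\le\Theta(t_0)$.

*Proof:* For any family of intervals $[t,t+\delta(t)]$ with disjoint interiors, monotonicity gives $\sum\delta(t)^\alpha\le\Theta(t_0)$. In particular, the lengths are bounded. The basic covering theorem [14, Theorem 2.1] provides a countable disjoint subfamily whose fivefold enlargements cover $B$. This proves the first claim.

Now let $\alpha=1$, $B_n=\{t\in B:\delta(t)\ge1/n\}$ and $\varepsilon>0$. Choose $t_1\in B_n$ within $\varepsilon$ of $\inf B_n$. Given $t_i$, choose $t_{i+1}$ in $B_n\cap[t_i+\delta(t_i),\infty)$ within $\varepsilon$ of the infimum of that set. Stop when the set is empty.

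Since $\sum\delta(t_i)\le\Theta(t_0)$, at most $n\Theta(t_0)$ points are chosen. The intervals $[t_i-\varepsilon,\,t_i+\delta(t_i)]$ cover $B_n$, so $|B_n|\le(1+n\varepsilon)\Theta(t_0)$. Let $\varepsilon\to0$, and then use the continuity of Lebesgue outer measure along increasing unions. $\square$

*Proof of Theorem 1:* For an optimum at $t\ge t_0$, put $w=|a_{r+1}|$. Then

$$(r+1)w^p\le\Phi(t,s)^p\le r\Gamma^p,$$

which proves (a).

If $t\in B(p)$, choose the optimum so that $w>0$. Write $\Phi(t,s)^p=(m+1)w^p$, where $m\ge r$ is real. Deleting $a_{r+1}$ gives $\Phi(t+w,s)\le m^sw$. Since $s>1$,

$$\Phi(t,s)-\Phi(t+w,s)\ge w\,[(m+1)^s-m^s]\ge w\,[(r+1)^s-r^s].$$

Apply Lemma 2 with $\alpha=1$ and $\Theta=\Phi(\cdot,s)/[(r+1)^s-r^s]$. Part (b) follows from $\Phi(t_0,s)\le r^s\Gamma$. $\square$

To treat all small exponents together, we construct one monotone function that falls whenever any of them fails. Let $\mathbf a$ be an $l_{1/s}$ optimum at $t$ with more than $r$ elements, and abbreviate $\Phi=\Phi(t,s)$. Define

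$$\delta=\sum_{i>r}|a_i|,\qquad \tau=\sum_{i>r}\Big(\frac{|a_i|}{\Phi}\Big)^{1/s},\qquad x=\min\{1,(r+1)\tau\}.\tag{9}$$

Then $\delta>0$ and $0<\tau<1$. The array $\mathbf a'$ formed by the first $r$ elements satisfies

$$\mathbf a'\in\Omega_{t+\delta},\qquad\|\mathbf a'\|_{1/s}=(1-\tau)^s\Phi.\tag{10}$$

*Lemma 3:* Let $0<\alpha\le1$, $s_1\ge(r+1)/\alpha$ and $q_1=[r/(r+1)]^{s_1}$. Suppose that $\Omega_{t_0}$ contains an array $\mathbf b$ with at most $r$ elements and $\|\mathbf b\|_{1/s_1}\le r^{s_1}\Gamma$, as it does under (A). Then there is a nonincreasing $\Theta:[t_0,\infty)\to[0,\infty)$ with $\Theta(t_0)\le C_r(\Gamma q_1)^\alpha$ and the following property. For all $t\ge t_0$, all $s\ge s_1$, and every $l_{1/s}$ optimum at $t$ with more than $r$ elements,

$$\delta\le\Phi\,(r+1)^{-s}x^s\tag{11}$$

and

$$\delta^\alpha\le x^{\alpha s-2}\,[\Theta(t)-\Theta(t+\delta)].\tag{12}$$

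*Proof:* Put $\mu_i=(|a_i|/\Phi)^{1/s}$. Then $\sum_i\mu_i=1$ and

$$\delta/\Phi=\sum_{i>r}\mu_i^s\le\tau^s.$$

This proves (11) when $\tau\le1/(r+1)$. For $i>r$ we also have $\mu_i\le(1-\tau)/r$, so

$$\delta/\Phi\le\tau\,[(1-\tau)/r]^{s-1}.$$

The right side decreases in $\tau$ on $[1/s,1]$, and it equals $(r+1)^{-s}$ at $\tau=1/(r+1)\ge1/s$. This proves (11) in the remaining case.

Let $L=\log(r+1)$ and define

$$\Theta(t)=6L\alpha\int_{s_1}^\infty(r+1)^{-\alpha\sigma}\,\Phi(t,\sigma)^\alpha\,d\sigma.$$

The integrand is measurable because $\Phi(t,\cdot)$ is monotone, and $\Theta$ is nonincreasing. By (8), $\Phi(t_0,\sigma)\le r^\sigma\Gamma$ for $\sigma\ge s_1$. Since $\log(1+1/r)\ge1/(r+1)$,

$$\Theta(t_0)\le\frac{6L\,(\Gamma q_1)^\alpha}{\log(1+1/r)}\le C_r(\Gamma q_1)^\alpha.$$

Set $\beta=(1-\tau)^{\alpha s}$. For $y\ge0$, monotonicity in the second argument gives $\Phi(t,s+y)\ge\Phi$. By (8) and (10),

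$$\Phi(t+\delta,s+y)^\alpha\le(r+1)^{\alpha y}\beta\,\Phi^\alpha.$$

The integrand of $\Theta(t)-\Theta(t+\delta)$ is nonnegative for every $\sigma$. We keep only those $\sigma=s+y$ for which $v=(r+1)^{-\alpha y}$ lies in $[\beta,1]$. Changing the variable to $v$ and using $1-\beta/v\ge v-\beta$ gives

$$\Theta(t)-\Theta(t+\delta)\ge\frac{6\,\Phi^\alpha}{(r+1)^{\alpha s}}\int_\beta^1\Big(1-\frac\beta v\Big)dv\ge\frac{3(1-\beta)^2\,\Phi^\alpha}{(r+1)^{\alpha s}}.$$

Since $\alpha s\ge r+1$, we have $\beta\le e^{-(r+1)\tau}\le e^{-x}$. Hence $1-\beta\ge(1-e^{-1})x$, because $x\le 1$. As $3(1-e^{-1})^2>1$, it follows that

$$\Theta(t)-\Theta(t+\delta)\ge\Phi^\alpha(r+1)^{-\alpha s}x^2.$$

Together with (11), this proves (12). $\square$

*Proof of Theorem 2:* Let $s_1=1/p_1$ and $q_1=q(p_1)$. For each $t\in B^*(p_1)$, select an $s\ge s_1$ and an $l_{1/s}$ optimum with more than $r$ elements, and define $\delta,\tau,x$ by (9). Apply Lemma 3 with $\alpha=1$. Since $x\le1$ and $s\ge2$, inequality (12) and Lemma 2 give (5).

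For the second bound, put $h=\sqrt{s_1}$ and divide $B^*(p_1)$ into three parts according to the selections made.

1) *Tolerances with $s\ge s_1+h$.* By (5), applied with exponent $1/(s_1+h)$, this part has measure at most $C_r\Gamma q_1[r/(r+1)]^h$.

2) *Tolerances with $s<s_1+h$ and $x\le1/2$.* Here $x^{s-2}\le2^{2-s_1}$. Lemma 2, applied to $2^{2-s_1}\Theta$, bounds the measure by $2^{2-s_1}C_r\Gamma q_1$.

3) *Tolerances with $s<s_1+h$ and $x>1/2$.* If this part is nonempty, choose $t$ in it within $\varepsilon$ of its infimum. By (11) and $\Phi\le r^s\Gamma$, we have $\delta\le\Gamma q_1$. Since $\tau>1/(2r+2)$, relation (10) gives

$$\|\mathbf a'\|_{1/s_1}\le\|\mathbf a'\|_{1/s}\le r^{s_1}\Gamma',\qquad\Gamma'=r^he^{-s_1/(2r+2)}\,\Gamma.$$

Thus Lemma 3 applies with $t+\delta$, $\mathbf a'$ and $\Gamma'$ in place of $t_0$, $\mathbf b$ and $\Gamma$. By Lemma 2,

$$|B^*(p_1)\cap[t+\delta,\infty)|\le C_r\Gamma'q_1.$$

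The third part therefore has measure at most $\varepsilon+\Gamma q_1+C_r\Gamma'q_1$.

Adding the three estimates and letting $\varepsilon\to0$ gives the bound with $\rho$ as in (6). $\square$

*Proof of Theorem 3:* If $r(t)=0$, the empty array is the only optimum, so $t$ is regular. For $r\ge1$, the set $\{t:r(t)=r\}$ is a countable union of sets of the form

$$J=\{t\ge t_0:r(t)=r\},\qquad\text{where } r(t_0)=r.$$

For each such $J$, condition (A) holds with some $\Gamma$. The exceptional points of $J$ belong to $B^*(p_1)$ for every $p_1\in(0,1)$.

Fix $\alpha\in(0,1]$ and take $p_1\le\alpha/(r+1)$. Then $x^{\alpha s-2}\le1$ in (12). By Lemmas 2 and 3, the set $B^*(p_1)$ has a countable cover by intervals with

$$\sum|I|^\alpha\le5C_r\,(\Gamma q(p_1))^\alpha.$$

The right side tends to zero with $p_1$. The exceptional points of $J$ therefore have zero $\alpha$-dimensional Hausdorff measure. Taking the countable union, and recalling that $\alpha$ is arbitrary, proves the first statement.

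For the second statement, let $D$ have $M$ points, so that $X=\mathbf C^M$. Suppose that an optimum has more than $2M$ elements. Then there are real numbers $c_i$, not all zero, with

$$\sum_{i\le2M+1}c_ia_i\varphi(z_i)=0.$$

Replacing these $a_i$ by $(1+\xi c_i)a_i$ preserves the response. The sum of the $p$th powers of the moduli is strictly concave in $\xi$ near zero, which contradicts optimality. Hence all optima have at most $2M$ elements. By Lemma 1, also $r(t)\le2M$ whenever $r(t)$ is finite.

The definition of an exceptional tolerance can consequently be written using only arrays of $2M$ weights and sites. It becomes a first-order formula over the reals involving polynomials, the exponential function, and the sine and cosine restricted to a bounded interval. The structure $\mathbf R_{\mathrm{an},\exp}$ is o-minimal [15], so every subset of $\mathbf R$ defined by such a formula is a finite union of points and intervals. The exceptional set has measure zero, and is therefore finite. $\square$

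*Proof of Theorem 4:* (a) Take real weights $b_1,\dots,b_r$ and $c_1,\dots,c_{r+1}$, subject to

$$\Big|\frac w\Gamma\,b_i+c_l-w\Big|\le t,\qquad1\le i\le r,\quad1\le l\le r+1.$$

The coefficients of the weights lie in $[0,1]$, so assumption 2) holds in the maximum norm. The choice $b_i=\Gamma$, $c_l=0$ verifies (A) at $t_0=0$.

Let $0\le t<w$. If some $b_i$ vanishes, then all $r+1$ weights $c_l$ are nonzero. A feasible array with at most $r$ elements must therefore have every $b_i\ne0$ and every $c_l=0$. It follows that $r(t)=r$, and that a maximally sparse array has $b_i\ge\Gamma(w-t)/w$ for all $i$. For such an array,

$$\|\mathbf a\|_p^p\ge r(\Gamma/w)^p(w-t)^p>(r+1)(w-t)^p.$$

The right side is the cost of the feasible array $b_i=0$, $c_l=w-t$. Hence no optimum is maximally sparse.

(b) Since $K$ has dimension zero, for each $n\ge2$ it has a countable cover by intervals $[c,c+\ell]$ with $0\le c\le1$, $0<\ell\le1/2$ and

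$$\sum3n(2\ell)^{1/n}\le2^{-n}.$$

For each interval of the $n$th cover, spread the mass $3n(2\ell)^{1/n}$ uniformly over $[c+\ell,c+2\ell]$. Summing over all intervals and all $n$ gives an atomless measure $\nu$ on $[0,2]$ of total mass at most one. The function $\omega(z)=1+\nu([z,2])$ is continuous and nonincreasing, with values in $[1,2]$.

Let $Z=[0,2]\cup\{3\}$, let $X=\mathbf R^2$ with the maximum norm, and put

$$\varphi(z)=\frac1{\omega(z)}\Big(1,\frac z{4-z}\Big)\quad(0\le z\le2),\qquad\varphi(3)=(0,1).$$

Constrain the response $u$ by

$$|u_1-5|\le1+t,\qquad|u_2+1|\le1+t.$$

Assumptions 1)–3) hold.

Fix $t\in[0,1]$. Feasibility requires $u_1\ge4-t$ and $u_2\le t$. A feasible single element must therefore lie at some $z\in[0,2]$ with $z/(4-z)\le t/(4-t)$, that is, with $z\le t$. Its weight is then at least $(4-t)\omega(t)$. This weight is feasible at $z=t$, so $r(t)=1$.

Now let $t\in K$ and $0<p<1$. Choose $n\ge1/p$ and an interval $[c,c+\ell]$ of the $n$th cover containing $t$. Put $\delta=c+2\ell-t$. Then $0<\delta\le2\ell\le1$, $t+\delta\le2$, and

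$$\omega(t)-\omega(t+\delta)\ge3n(2\ell)^{1/n}\ge(3/p)\,\delta^p.$$

The derivative of $y^p$ is at least $p/2$ on $[1,2]$. Hence

$$\omega(t)^p-\omega(t+\delta)^p>\delta^p.\tag{13}$$

Place the weight $(4-t)\omega(t+\delta)$ at the site $t+\delta$, and the weight $-4\delta/(4-t-\delta)$ at the site $3$. The response is $(4-t,\,t)$, which is feasible. The second weight has modulus at most $2\delta\le(4-t)\delta$. By (13), this array satisfies

$$\|\mathbf a\|_p^p\le(4-t)^p\,[\omega(t+\delta)^p+\delta^p]<[(4-t)\,\omega(t)]^p.$$

It is strictly cheaper than every maximally sparse array.

Finally, a symmetric pair at $\pm(\xi_1,\xi_2,0)$ with total weight $a$ has the responses $a\cos k\xi_1$ and $a\cos k\xi_2$ along the first two coordinate axes. Taking $\xi_i=k^{-1}\arccos\varphi_i(z)$ realizes the problem on a compact planar aperture. $\square$
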